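# A dimension-free Taylor theorem for the distribution of functions of Gaussian variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a function of Gaussian variables whose derivative of order $d+1$ is small in operator norm is close in distribution to a polynomial of degree $d$ in a few Gaussian variables. The bound does not depend on the dimension, and its exponent is optimal up to an arbitrarily small loss. For $d=2$ the approximating variable is a quadratic form and the loss is logarithmic. This applies, for example, to the minimum of a penalized least squares criterion.

## A Taylor theorem in distribution for functions of Gaussian variables

In Gaussian regression and inverse problems, the loss of a linear estimator and the criteria used to select it have the form
$$T=c+\sum_j(a_jz_j^2+b_jz_j),\qquad z_j\ \text{i.i.d. }N(0,1).\tag{1}$$
Bechar [3] used the explicit law of $T$ to obtain a Bernstein-type inequality in which the number $p$ of variables plays no role. A nonlinear statistic $f(z)$ is usually brought back to (1) by a Taylor expansion, and there the dimension returns. The remainder is governed by the Hilbert–Schmidt norm of $\nabla^3f$, which can exceed the operator norm by a factor of order $p$. Hilbert–Schmidt norms also enter the concentration inequalities of [1], and the high-dimensional delta method of [10] requires $f$ itself to be close to a polynomial.

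At order one, operator norms are known to suffice. The second order Poincaré inequalities of Chatterjee [4] and of Nourdin, Peccati and Reinert [14] give a normal approximation in terms of the operator norm of the Hessian, multiplied by a gradient factor. They rest on Stein's method, and we know of no counterpart in higher degree. The structure theorems of [6, 9, 11], including the criterion in [9] for the degree of a limit law, concern functions that are already polynomials of bounded degree.

Here we obtain such an inequality at every order. If $f(z)$ has variance one and the operator norm of $\nabla^{d+1}f$ has size $\kappa$ in $L^2$, then the law of $f(z)$ is within $\kappa^{1-o(1)}$ of the law of a Gaussian polynomial of degree at most $d$.

Only the laws can be close. Take $f=z_0\,p^{-1/2}\sum_{i=1}^pg(z_i)$, where $g$ and its derivatives are bounded, $\mathbb Eg(z_1)=\mathbb Ez_1g(z_1)=0$ and $\mathbb Eg(z_1)^2=1$. For $d=2$ one has $\kappa=O(p^{-1/2})$, although $f$ is orthogonal to all quadratic polynomials. Its limit law is that of a product of two independent Gaussian variables, which has the form (1).

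Throughout, $z$ and $\zeta$ are standard Gaussian vectors. We write
$$\|\nabla^rf(y)\|=\sup_{|v|\le1}\big|\nabla^rf(y)[v,\dots,v]\big|,\qquad W(X,Y)=\sup_{\psi\ 1\text{-Lipschitz}}|\mathbb E\psi(X)-\mathbb E\psi(Y)|.$$
By Banach's theorem on symmetric forms, the first supremum is unchanged if the $r$ vectors are allowed to differ. A *Gaussian polynomial* is a real polynomial in finitely many independent $N(0,1)$ variables. We use hypercontractivity freely: on such polynomials all $L^r$ norms, $1\le r<\infty$, are equivalent, with constants depending only on $r$ and the degree. No constant depends on the dimension.

The first lemma reproduces finitely many Gaussian integrals in low dimension.

**Lemma 1.** *Let $g_1,\dots,g_k$ be continuous functions of polynomial growth on $\mathbb R^p$. There are $a\in\mathbb R^p$ and a $p\times k$ matrix $A$ of operator norm at most one such that $\mathbb Eg_j(a+A\zeta)=\mathbb Eg_j(z)$ for all $j$.*

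The idea comes from Eldan's stochastic localization [7, 13]. The closest statement is Klartag's decomposition of the complex Gaussian measure into $k$-dimensional Gaussian measures centered on a variety [12].

The second lemma says that very few integrals determine the law of a polynomial in a stable way.

**Lemma 2.** *Let $d\ge1$ and $0<\varepsilon\le1/2$. There are a number $\Lambda=\Lambda_d(\varepsilon)\ge1$ and $1$-Lipschitz functions $\psi_1,\dots,\psi_k$, with $k\le C\Lambda^4$, such that*
$$W(P,Q)\le C\Lambda\Big(\varepsilon+\max_j|\mathbb E\psi_j(P)-\mathbb E\psi_j(Q)|\Big)\tag{2}$$
*for all Gaussian polynomials $P,Q$ of degree at most $d$ with $\|P\|_2,\|Q\|_2\le1$. Moreover $\Lambda_2(\varepsilon)\le C\log^3(1/\varepsilon)$, and $\Lambda_d(\varepsilon)\le C(d,\eta)\varepsilon^{-\eta}$ for every $\eta>0$.*

Both lemmas are proved in the appendix. Together they give the main result.

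**Theorem.** *Let $f$ be of class $C^{d+1}$ on $\mathbb R^p$, and let $\kappa>0$ satisfy $\mathbb E\|\nabla^{d+1}f(z)\|^2\le\kappa^2$. Put $\sigma^2=\operatorname{Var}f(z)$.*

*(i) If $d=1$, then $W\big(f(z),N(\mathbb Ef(z),\sigma^2)\big)\le2\kappa$.*

*(ii) If $d=2$ and $\kappa\le\sigma/2$, there is a quadratic form $T$ as in (1), in at most $C\log^{12}(\sigma/\kappa)$ variables, such that*
$$W(f(z),T)\le C\kappa\log^{15}(\sigma/\kappa).$$

*(iii) For any $d\ge1$ and $\eta>0$, if $\kappa\le\sigma/2$, there is a Gaussian polynomial $P$ of degree at most $d$, in at most $C(d,\eta)(\sigma/\kappa)^\eta$ variables, such that*
$$W(f(z),P)\le C(d,\eta)\,\kappa\,(\sigma/\kappa)^\eta .$$

When $\kappa>\sigma/2$, the constant $\mathbb Ef(z)$ is already within $2\kappa$ of $f(z)$.

*Proof.* By the Poincaré inequality, $f$ belongs to the Gaussian Sobolev space of order $d+1$, where its Hermite series converges. We may therefore replace $f$ by a partial sum of this series. This does not increase the variance, and it changes the law and the bound $\kappa$ arbitrarily little. So assume that $f$ is a centered polynomial, of arbitrary degree.

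Given $1$-Lipschitz functions $\psi_1,\dots,\psi_k$, apply Lemma 1 to
$$f,\quad f^2,\quad\|\nabla^{d+1}f\|^2,\quad\psi_1\circ f,\ \dots,\ \psi_k\circ f.$$
Put $g(\zeta)=f(a+A\zeta)$, and let $P$ be the orthogonal projection of $g$ on the polynomials of degree at most $d$. Since $A$ is a contraction, $\mathbb E\|\nabla^{d+1}g\|^2\le\kappa^2$. For a $(d+1)$-linear form on $\mathbb R^{k+3}$, the squared Hilbert–Schmidt norm is at most $(k+3)^d$ times the squared operator norm. The Hermite expansion of $g$ then gives
$$\|g-P\|_2^2\le\frac{\mathbb E\|\nabla^{d+1}g\|_{HS}^2}{(d+1)!}\le\frac{(k+3)^d\kappa^2}{(d+1)!}=:\tau_k^2 .\tag{3}$$
Hence
$$\|P\|_2\le\sigma,\qquad|\mathbb E\psi_j(P)-\mathbb E\psi_j(f)|\le\tau_k\quad(j\le k).\tag{4}$$

For (i), use a single arbitrary test function. Then $P=bG$ with $G\sim N(0,1)$, $0\le b\le\sigma$ and $\sigma^2-b^2\le\tau_1^2=2\kappa^2$. Thus
$$\|g-\sigma G\|_2^2=\sigma^2-b^2+(\sigma-b)^2\le4\kappa^2,$$
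and $|\mathbb E\psi_1(f)-\mathbb E\psi_1(\sigma G)|\le2\kappa$.

For (ii) and (iii), normalize $\sigma=1$. Take the functions of Lemma 2 with $\varepsilon=\kappa$, and let $P$ satisfy (4). Let $\psi$ be any further $1$-Lipschitz function. Repeating the construction with $\psi_1,\dots,\psi_k,\psi$ gives another polynomial $P_\psi$. The first $k$ integrals of $P$ and $P_\psi$ agree within $2\tau_{k+1}$, so (2) yields
$$|\mathbb E\psi(f)-\mathbb E\psi(P)|\le\tau_{k+1}+W(P_\psi,P)\le C\Lambda(\kappa+\tau_{k+1})\le C_d\,\kappa\Lambda^{2d+1}.$$
The polynomial $P$ does not depend on $\psi$ and has at most $C\Lambda^4$ variables. The bounds on $\Lambda$, with a smaller $\eta$, complete the proof. ∎

Part (i) removes from the Wasserstein bound of [14] the factor $\|\nabla f\|_{L^4}/\sigma$, which is at least one and can be arbitrarily large. Part (iii), with the closure theorem of [9], identifies limit laws: if $\kappa_n/\sigma_n\to0$, every limit law of $(f_n-\mathbb Ef_n)/\sigma_n$ is that of a polynomial of degree at most $d$ in countably many Gaussian variables.

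If $f$ is itself a polynomial of degree $d$, then $\kappa$ is arbitrary. Its standardized law is therefore within $\varepsilon$ of that of a polynomial of degree at most $d$ in $\varepsilon^{-o(1)}$ variables. The decomposition of De and Servedio [6] gives a bound of Ackermann type for this number.

The exponent of $\kappa$ cannot exceed one, as the next statement shows. Its proof is also in the appendix.

**Proposition.** *Let $d\ge1$ and $\eta>0$. For all small $\kappa$ there is $f:\mathbb R\to\mathbb R$, with $|f^{(d+1)}|\le\kappa$ and $|\sigma-1|\le\kappa$, such that $W(f(z),P)\ge c\,\kappa^{1+\eta}$ for every Gaussian polynomial $P$ of degree at most $d$, in any number of variables.*

We do not know whether a bound $C_d\,\kappa$ holds for $d\ge2$. The constant $C(d,\eta)$ given by our proof of (iii) is very large.

Bechar's inequality itself also passes to nonlinear statistics, in terms of their true variance.

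**Corollary.** *If $f$ is $C^3$ and $\|\nabla^3f\|\le\kappa$ everywhere, with $\kappa>0$, then for all $x>0$ and either sign,*
$$\mathbb P\Big[\pm(f(z)-\mathbb Ef(z))\ge\sqrt2\,\sigma(\sqrt x+x)+C\kappa(1+x)^{3/2}\Big]\le2e^{-x}.$$

*Proof.* It suffices to treat the plus sign and centered $f$. Call the threshold $t$, and choose a continuous $\psi$ with $1_{[t,\infty)}\le\psi\le1_{(t-\kappa,\infty)}$. Lemma 1, applied to $f,f^2,\psi\circ f$, gives a centered $g$ on $\mathbb R^3$ with variance $\sigma^2$, $\|\nabla^3g\|\le\kappa$ and $\mathbb P[f\ge t]\le\mathbb P[g>t-\kappa]$.

Let $T$ be the quadratic projection of $g$, written as in (1) after a rotation. The Taylor remainder of $g$ at $0$ is at most $\kappa|\zeta|^3/6$, so $|g-T|\le C\kappa(1+|\zeta|^3)$. This is at most $C\kappa(1+x)^{3/2}$ outside an event of probability $e^{-x}$. By [3],
$$\mathbb P\Big[T>\mathbb ET+\sqrt{2x\operatorname{Var}T}+2x\max_ja_j^+\Big]\le e^{-x}.$$
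Finally, $\mathbb ET=0$ and $2a_j^2\le\operatorname{Var}T\le\sigma^2$. ∎

As an application, consider the minimum of a penalized criterion,
$$f(z)=\min_\theta\big\{\tfrac12|\mu+z-X\theta|^2+\operatorname{pen}(\theta)\big\}.$$
Suppose that $\operatorname{pen}$ is convex and $C^3$, that $H=X^TX+\nabla^2\operatorname{pen}$ is uniformly positive definite, and that $|\nabla^3\operatorname{pen}[u,u,u]|\le\kappa(u^THu)^{3/2}$. Implicit differentiation at the minimizer gives
$$\nabla^3f[v,v,v]=\nabla^3\operatorname{pen}[u,u,u],\qquad u=H^{-1}X^Tv,\qquad u^THu\le|v|^2.$$
So part (ii) and the corollary apply, for every design and every dimension. Pathwise expansions of such minima (see [15]) identify the quadratic form, but their error carries the power $3/2$ of an effective dimension. Ours is $\kappa$ up to logarithms, for a quadratic form that is not explicit.

## Appendix A. Proof of Lemma 1

Write $g=(g_1,\dots,g_k)$. For $a\in\mathbb R^p$ and $0\preceq\Sigma\preceq I$, let $u(a,\Sigma)=\mathbb Eg(a+\Sigma^{1/2}z)$. This map is continuous. For $M>0$ the function
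$$\Phi_M(a,\Sigma)=M|u(a,\Sigma)-u(0,I)|+|a|^2+2\operatorname{tr}\Sigma$$
attains its minimum, which is at most $2p$. We claim that every minimizer satisfies $\operatorname{rank}\Sigma\le k$.

Suppose not. The map $v\mapsto u(a+v,\Sigma)$ is smooth on the range of $\Sigma$ and takes values in $\mathbb R^k$. Its differential at $0$ therefore vanishes on some $v\ne0$ in that range. Choose $t_0>0$ with $\Sigma-t_0vv^T\succeq0$, and put
$$w(s,t)=u(a+sv,\Sigma-tvv^T).$$
For $t<t_0$, the function $w(\cdot,t)$ is the convolution of $w(\cdot,t_0)$ with $N(0,t_0-t)$. Thus $w$ is smooth and $w_t+\frac12w_{ss}=0$. Since $w_s(0,0)=0$, we get $w(s,s^2)=w(0,0)+O(|s|^3)$, and
$$\Phi_M(a+sv,\Sigma-s^2vv^T)-\Phi_M(a,\Sigma)=2s\langle a,v\rangle-s^2|v|^2+O(|s|^3).$$
This is negative for small $s\ne0$ with $s\langle a,v\rangle\le0$, which proves the claim.

The minimizers satisfy $|a|^2\le2p$ and $|u(a,\Sigma)-u(0,I)|\le2p/M$. A limit point as $M\to\infty$ has rank at most $k$ and satisfies $u(a,\Sigma)=u(0,I)$. Write $\Sigma=AA^T$. ∎

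## Appendix B. Proof of Lemma 2

Fix a smooth function $\hat\chi$ supported in $[1/4,3]$ and equal to one on $[1/2,2]$, with $|\hat\chi^{(r)}|\le C^{r+1}(r!)^2$. Put $\chi(u)=\frac1{2\pi}\int\hat\chi(\xi)e^{i\xi u}d\xi$. This function is entire, and integration by parts gives
$$|\chi(u)|\le C_r(1+|u|)^{-r}\qquad(\operatorname{Im}u\ge0,\ r\ge0).\tag{5}$$
Define
$$K_d(\varepsilon)=\sup_P\ \#\{n\in\mathbb Z:\ |\mathbb E\chi(P-n)|>\varepsilon\},$$
where $P$ ranges over Gaussian polynomials of degree at most $d$ with $\|P\|_2\le1/\varepsilon$. We need the following lemma, proved afterwards. It says that the law of a polynomial oscillates at a given scale in very few places.

**Lemma 3.** *For $0<\varepsilon\le1/2$, one has $K_2(\varepsilon)\le C\log^2(1/\varepsilon)$, and $K_d(\varepsilon)\le C(d,\eta)\varepsilon^{-\eta}$ for all $d$ and $\eta>0$.*

*Proof of Lemma 2.* Put $K=K_d(\varepsilon^6)$, $\Lambda=(1+K)\log_2(1/\varepsilon)$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. As test functions take the identity and the real and imaginary parts of
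$$s\longmapsto\frac1{C_0\lambda}\sum_{n\equiv a\ (\mathrm{mod}\ b)}\chi(\lambda s-n).$$
Here $\lambda=2^j$ with $-J<j\le J$, the modulus $b$ is one of the first $\lceil8\Lambda\rceil$ primes, and $0\le a<b$. The absolute constant $C_0$ makes these functions $1$-Lipschitz. Since $b\le C\Lambda^2$, there are at most $C\Lambda^4$ of them. Measuring a sparse sequence along residue classes is a device from compressed sensing [5].

Let $\Delta$ be the maximum in (2), and let $\nu$ be the difference of the two laws. For a fixed $\lambda$, put $x_{\lambda,n}=\lambda^{-1}\int\chi(\lambda s-n)\,d\nu(s)$.

Let $M=\varepsilon^{-3}$. Among the indices $|n|\le M$, we have $|x_{\lambda,n}|\le2\varepsilon^5$ outside a set $S$ of at most $2K$ elements. Also $\sum_{|n|>M}|\chi(u-n)|\le C(1+u^2)/M^2$ for real $u$. Therefore
$$\sum_{n\in\mathbb Z\setminus S}|x_{\lambda,n}|\le C\varepsilon^2 .$$
Fix $n_0\in S$. Each nonzero difference $n-n_0$, $n\in S$, has at most $\log_2(2M)\le4\log_2(1/\varepsilon)$ prime factors. So one of our primes divides none of these differences. The residue class of $n_0$ modulo this prime gives $|x_{\lambda,n_0}|\le C(\Delta+\varepsilon^2)$. Summing,
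$$\sum_\lambda\sum_n|x_{\lambda,n}|\le C\Lambda(\Delta+\varepsilon^2).\tag{6}$$

Now let $\psi$ be $1$-Lipschitz. Take a real even Schwartz function $\theta$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. With $\theta_\lambda(s)=\lambda\theta(\lambda s)$,
$$\psi=(\psi-\psi*\theta_{2^J})+\psi*\theta_{2^{-J}}+\sum_\lambda\psi*(\theta_\lambda-\theta_{\lambda/2}).$$
The first term is bounded by $C\varepsilon$. The second has first derivative at most $C$ and second derivative at most $C\varepsilon$, so its $\nu$-integral is at most $C(\Delta+\varepsilon)$ in absolute value.

Write $\theta_1-\theta_{1/2}=2\operatorname{Re}\beta$, where $\beta$ is a Schwartz function with spectrum in $[1/2,2]$. Since $\int\beta=0$, the function $\psi*\beta_\lambda$ is bounded by $C/\lambda$. The sampling theorem gives
$$(\psi*\beta_\lambda)(s)=\sum_n(\psi*\beta_\lambda)(n/\lambda)\,\chi(\lambda s-n).$$
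Its $\nu$-integral is thus at most $C\sum_n|x_{\lambda,n}|$ in modulus. Now (6) gives (2), and Lemma 3 gives the bounds on $\Lambda$. ∎

### Proof of Lemma 3 for quadratic forms

After a rotation, $P$ has the form (1). The Gaussian integral computed in [3] gives $\mathbb Ee^{i\xi P}=e^{\ell(\xi)}$, where
$$\ell(\xi)=ic\xi-\sum_j\Big(\tfrac12\log v_j+\frac{b_j^2\xi^2}{2v_j}\Big),\qquad\ell''(\xi)=-\sum_j\Big(\frac{2a_j^2}{v_j^2}+\frac{b_j^2}{v_j^3}\Big),\qquad v_j=1-2ia_j\xi.$$
Put $V=\sum_j(a_j^2+b_j^2)/(1+a_j^2)$. On the rectangle $1/8\le\operatorname{Re}\xi\le4$, $|\operatorname{Im}\xi|\le1/8$, we have $|v_j|\ge(1+|a_j|)/C$, so $|\ell''|\le CV$. For real $\xi\in[1/8,4]$,
$$\operatorname{Re}\ell(\xi)=-\sum_j\Big(\tfrac14\log(1+4a_j^2\xi^2)+\frac{b_j^2\xi^2}{2(1+4a_j^2\xi^2)}\Big)\le-V/C.$$
The same formula gives $|\operatorname{Re}\ell'(1)|\le CV$.

With $s_0=\operatorname{Im}\ell'(1)$, it follows that $|\ell'-is_0|\le CV$ on the rectangle. Hence $|e^{\ell(\xi)-is_0\xi}|\le1$ on a complex neighborhood of $[1/4,3]$ that does not depend on $P$. Cauchy's estimates and $r$ integrations by parts yield
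$$|\mathbb E\chi(P-n)|=\frac1{2\pi}\Big|\int\hat\chi(\xi)e^{\ell(\xi)-in\xi}d\xi\Big|\le C^{r+1}(r!)^2|n-s_0|^{-r}.$$
Optimizing $r$ gives the bound $C\exp(-|n-s_0|^{1/2}/C)$, and so $K_2(\varepsilon)\le C\log^2(1/\varepsilon)$. ∎

### Kane's decomposition and some facts on semialgebraic sets

Write $u^{[j]}$ for the projection of a polynomial $u$ on the Wiener chaos $\mathcal H_j$ of order $j$. For general degree we use the following published results.

**(K)** (Kane [11], Proposition 11 of the arXiv version.) *Let $Q$ have degree $j$ and $\|Q\|_2\le1$. Suppose that $\mathbb P[|\nabla Q|<\beta]>\beta^N$, where $\beta,N>0$, and let $c>0$. Then there are at most $C=C(j,N,c)$ pairs of polynomials $a_i,b_i$, of degrees less than $j$ and adding up to $j$, such that*
$$\|a_i\|_2\|b_i\|_2\le C\beta^{-c}\|Q^{[j]}\|_2,\qquad\Big\|\Big(Q-\sum_ia_ib_i\Big)^{[j]}\Big\|_2\le C\beta^{1-c}.$$

Next, let $Y$ be a compact semialgebraic set in a ball of radius $R$. The constants below depend only on its complexity, that is, on the ambient dimension and on the number and degrees of the defining polynomials. They do not depend on the coefficients. See [16, Chapters 4–5] and [2, Chapter 5].

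**(G1)** *$Y$ has at most $C$ connected components. Two points of one component are joined in it by a path of length at most $CR$.*

**(G2)** *If $\dim Y\le l$ and $0<\tau\le R$, then $Y$ is covered by $C(R/\tau)^l$ balls of radius $\tau$. In particular its $l$-dimensional volume is at most $CR^l$.*

**(G3)** *$Y$ has a semialgebraic triangulation, compatible with a given subset of bounded complexity, with boundedly many simplices of bounded complexity.*

We also use Stokes' formula for semialgebraic chains [8].

### Two technical lemmas

The first lemma writes a polynomial in terms of boundedly many nondegenerate ones. The iteration follows the scheme of Kane's structure theorem [11]. For our purpose it is essential that the exponent $4d+4$ below does not depend on $m$, while $N(m)$ is arbitrary.

**Lemma 4.** *Fix positive integers $d,L$ and a function $N(\cdot)$ with positive integer values. There are $m_0$ and $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, $\deg P\le d$ and $\|P\|_2\le\delta^{-L}$, there are orthonormal polynomials $q=(q_1,\dots,q_m)$, with $0\le m\le m_0$, and a polynomial $h$ on $\mathbb R^m$, all of degree at most $d$, such that $\|P-h(q)\|_2\le\delta^L$ and*
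$$\mathbb P\big[|\nabla\langle t,q\rangle|<\delta^{4d+4}\big]\le\delta^{N(m)}\quad\text{for every unit vector }t\in\mathbb R^m.\tag{7}$$

*Proof.* For a finite family $q$ in $\mathcal H_1\cup\dots\cup\mathcal H_d$, let $\mathcal A_j(q)$ be the span of $1$ and of the products of members whose orders add up to at most $j$. For $\deg u\le j$, let $e_j(u)$ be the $L^2$ distance from $u$ to $\mathcal A_j(q)$. For every $q$, this is a seminorm bounded by $\|u\|_2$, and
$$e_j(u)\le\sum_{i=1}^je_i(u^{[i]}),\qquad e_j(ab)\le C_d\big(\|b\|_2\,e_i(a)+\|a\|_2\,e_{j-i}(b)\big)\tag{8}$$
when $\deg a\le i$ and $\deg b\le j-i$. For the second inequality, let $a',b'$ be the orthogonal projections on $\mathcal A_i(q),\mathcal A_{j-i}(q)$. Write $ab-a'b'=(a-a')b+a'(b-b')$ and use hypercontractivity.

*The invariant.* Put $P_0=\delta^{-L-1}P$. We maintain finite orthogonal families $\mathcal T_j\subset\mathcal H_j$, whose members have norm at least one, and a constant $D$, such that
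$$e_d(P_0)\le D\Big(1+\sum_{j=1}^d\sum_{u\in\mathcal T_j}e_j(u)\Big)\quad\text{for every family }q.\tag{9}$$
Any family of $r$ elements of $\mathcal H_j$ can be *cleaned*: apply an orthogonal $r\times r$ matrix that diagonalizes its Gram matrix, then delete the members of norm less than one. This preserves (9), with $D$ multiplied by a function of $r$.

Let $m_j=|\mathcal T_j|$, and let $v_j\ge0$ be the least integer with $\prod_{u\in\mathcal T_j}\|u\|_2\le\delta^{-v_j}$. Call $(m_d,v_d,\dots,m_1,v_1)$ the *state*. We start by cleaning the families $\{P_0^{[j]}\}$, so that $m_j\le1$, $v_j\le2L+1$ and $D\le C_d$. Within one step, the constants and the required smallness of $\delta$ depend only on the current state and on $d,N(\cdot)$.

*One step.* Let $q$ consist of the normalized members of all the $\mathcal T_j$. If (7) holds, we stop. In that case (9) gives $\|P-h(q)\|_2\le D\delta^{L+1}$ for some $h$ of degree at most $d$.

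Otherwise (7) fails for some $\langle t,q\rangle=Q_1+\dots+Q_d$, where $Q_i\in\operatorname{span}\mathcal T_i$. Let $j$ be the largest index with $\|Q_j\|_2\ge\delta^{4j}$, and put $Q=Q_1+\dots+Q_j$. The gradient of $\langle t,q\rangle-Q$ has $L^r$ norm at most $C_r\delta^{4j+4}$ for every $r$. Markov's inequality therefore gives, for small $\delta$,
$$\mathbb P\big[|\nabla Q|<\delta^{4j+3}\big]>\tfrac12\delta^{N(m)}.$$
This excludes $j=1$, for which $|\nabla Q|=\|Q_1\|_2\ge\delta^4$.

Apply (K) with $\beta=\delta^{4j+3}$, $c=1/(4j+3)$ and $N=N(m)$, and divide by $\|Q_j\|_2$. For $w=Q_j/\|Q_j\|_2$ we obtain a sum $\ell=\sum_ia_ib_i$ of at most $C$ products, with
$$\|a_i\|_2\|b_i\|_2\le C\delta^{-1},\qquad\|w-\ell^{[j]}\|_2\le C\delta^2\le\delta .$$
Replace each $u\in\mathcal T_j$ by $u'=u-\langle u,w\rangle\ell^{[j]}$. Then
$$e_j(u)\le e_j(u')+\delta^{-v_j}e_j(\ell^{[j]}).$$
For $1\le l<j$, add to $\mathcal T_l$ the polynomials $\delta^{-v_j}y^{[l]}$, where $y$ runs over $\ell$, the $\|b_i\|_2a_i$ and the $\|a_i\|_2b_i$. Their norms are at most $C\delta^{-v_j-1}$. Then clean $\mathcal T_1,\dots,\mathcal T_j$. By (8), the invariant (9) persists with $D$ replaced by $CD$. The entries of the new state are bounded in terms of the old state.

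*Termination.* On $\operatorname{span}\mathcal T_j$, the map $u\mapsto u'$ fixes $w^\perp$ and sends $w$ to a vector of norm at most $\delta$. It thus multiplies $m_j$-dimensional volume by at most $\delta$. After cleaning, either $m_j$ has decreased, or it is unchanged and $v_j$ has decreased. The families of higher order are untouched. So the state decreases strictly in lexicographic order.

Consider all lexicographically decreasing sequences of states that obey the above bounds. They form a finitely branching tree, independent of $P$ and $\delta$, with no infinite branch. By König's lemma this tree is finite. Hence the number of steps, $m$ and $D$ are uniformly bounded, and one $\delta_0$ meets all the smallness requirements, including $D\delta_0\le1$. ∎

The second lemma is a standard integration by parts of Malliavin type.

**Lemma 5.** *If $\deg Q\le d$, $\|Q\|_2\le1$, $0<\beta\le1$ and $\lambda>0$, then for every integer $r\ge1$,*
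$$|\mathbb Ee^{i\lambda Q}|\le\mathbb P[|\nabla Q|<\beta]+C(d,r)(\lambda\beta^4)^{-r}.$$

*Proof.* Put $\Gamma=|\nabla Q|^2$ and $\mathcal L=z\cdot\nabla-\Delta$, where $\Delta$ is the Laplacian. Take a smooth $g_0:\mathbb R\to[0,1]$ that vanishes below $1/2$ and equals one above $1$. Define
$$w_0=g_0(\Gamma/\beta^2),\qquad w_{s+1}=(w_s/\Gamma)\,\mathcal LQ-\nabla Q\cdot\nabla(w_s/\Gamma).$$
Gaussian integration by parts gives $\mathbb E[e^{i\lambda Q}w_0]=(i\lambda)^{-r}\mathbb E[e^{i\lambda Q}w_r]$.

By induction, $w_r$ is a sum of at most $C_r$ terms $\beta^{-2a}g(\Gamma/\beta^2)u$ with $a\le2r$. Each $g$ is a fixed function that vanishes below $1/2$ and is bounded with all its derivatives. Each $u$ is built from $1$ and $Q$ by boundedly many products, applications of $\mathcal L$, and operations
$$\nabla u_1\cdot\nabla u_2=\tfrac12\big(u_1\mathcal Lu_2+u_2\mathcal Lu_1-\mathcal L(u_1u_2)\big).$$
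Since $\mathcal L$ multiplies $\mathcal H_j$ by $j$, hypercontractivity gives $\mathbb E|u|\le C(d,r)$. Finally, $\mathbb E|1-w_0|\le\mathbb P[|\nabla Q|<\beta]$. ∎

### Proof of Lemma 3 in every degree

Choose an integer $L\ge2(16d+19)/\eta$, and put
$$\delta=\varepsilon^{2/L},\qquad R=\delta^{-1},\qquad B=\delta^{-(16d+17)},\qquad N(m)=L+m\big(1+L+m(16d+18)\big).$$
Constants now depend on $d$ and $\eta$. We may assume that $\varepsilon$ is small, because $\sum_n|\chi(u-n)|\le C$ always gives $K_d(\varepsilon)\le C/\varepsilon$.

Let $\|P\|_2\le1/\varepsilon$, and take $q,h$ from Lemma 4. We will show that
$$|\mathbb E\chi(h(q)-n)|\le C\delta^L\quad\text{for all but }CR^2B\text{ integers }n.\tag{10}$$
This suffices, since $\chi$ is Lipschitz on $\mathbb R$, $\delta^L=\varepsilon^2$ and $R^2B\le\varepsilon^{-\eta}$. If $m=0$, then $h$ is constant and (10) follows from (5). Assume that $m\ge1$.

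*Step 1: replacing the law of $q$ by an entire function.* By (7) and Lemma 5,
$$|\mathbb Ee^{i\langle\xi,q\rangle}|\le C\delta^{N(m)}\qquad(|\xi|\ge B).\tag{11}$$
Let $\Theta$ be a real even Schwartz function on $\mathbb R^m$ whose Fourier transform has compact support and equals one on the unit ball. Put $\rho(y)=\mathbb E[B^m\Theta(B(y-q))]$. This function is entire. The function $\Theta$ decays rapidly in the tube $|\operatorname{Im}y|\le1$, and all moments of $q$ are bounded. So for $|\operatorname{Im}y|\le1/B$ and every $r$,
$$|\rho(y)|\le CB^m,\qquad\text{and}\qquad|\rho(y)|\le C_rB^m\delta^r\ \text{ if }|\operatorname{Re}y|\ge R-1.\tag{12}$$
By Fourier inversion and (11), every Schwartz function $g$ satisfies $|\mathbb Eg(q)-\int g\rho|\le C\delta^{N(m)}\|\hat g\|_1$.

Let $\mathcal D$ be the closed ball of radius $R$ in $\mathbb R^m$, and $S_s=\{y\in\mathcal D:h(y)\le s\}$. Put $\tau=\delta^L(BR)^{-m}$. Mollifying at scale $\tau$ the indicators of the inner and outer $\tau$-parallel sets of $S_s$ gives functions $g_-\le1_{S_s}\le g_+$ with $\|\hat g_\pm\|_1\le C(R/\tau)^m$. By (G2) applied to $\partial S_s$, we have $\int(g_+-g_-)\le C\tau R^{m-1}$. Our choice of $N(m)$ then gives
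$$\Big|\mathbb P[q\in S_s]-\int_{S_s}\rho\Big|\le C\delta^{N(m)}(R/\tau)^m+C\tau B^mR^{m-1}\le C\delta^L .$$
Integrate against $-\chi'(s-n)\,ds$ and use $\mathbb P[q\notin\mathcal D]\le C\delta^L$. We obtain
$$\mathbb E\chi(h(q)-n)=\int_{\mathcal D}\omega+O(\delta^L),\qquad\omega=\chi(h(y)-n)\,\rho(y)\,dy_1\wedge\dots\wedge dy_m .\tag{13}$$

*Step 2: the exceptional integers.* This is Yomdin's argument for nearly critical values [16]. Extend $h$ to $\mathbb C^m$, write $\nabla h$ for its holomorphic gradient, and let
$$Z=\{y\in\mathbb C^m:\ |y|\le2R,\ |\nabla h(y)|\le RB\}.$$
By (G1), the set $h(Z)$ is covered by $C$ discs of radius $CR^2B$. Hence at most $CR^2B$ integers lie within distance $R$ of $h(Z)$. Fix any other integer $n$. Then
$$|\nabla h(y)|>RB\quad\text{whenever }|y|\le2R\text{ and }|h(y)-n|\le R.\tag{14}$$

*Step 3: deforming the ball.* Leave fixed the points of $\mathcal D$ with $|h(y)-n|\ge R$. Move every other $y\in\mathcal D$ along
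$$\dot y=i\,\overline{\nabla h(y)}\,/\,|\nabla h(y)|^2$$
for the time $(R^2-(h(y)-n)^2)^{1/2}\le R$.

Along this flow $\dot h=i$, so that $|h-n|\le R$ throughout and $|h-n|=R$ at the end. By (14) the speed is less than $1/(RB)$. Thus the flow exists for the whole time and moves each point by at most $1/B$. We obtain a continuous deformation of $\mathcal D$ into the compact set
$$Y=\Big\{y:\ |\operatorname{Re}y|\le R+1,\ |\operatorname{Im}y|\le\tfrac1B,\ \operatorname{Im}h(y)\ge0,\ \text{and}\ \big(|h(y)-n|\ge R\ \text{or}\ |\operatorname{Re}y|\ge R-1\big)\Big\}.$$
The sphere $\partial\mathcal D$ stays in $Y$ during the deformation. Its fundamental cycle is therefore a boundary in $Y$.

*Step 4: a chain of controlled volume.* We have no bound on the volume of the deformed ball, so we keep only this homological information. The set $Y$ is semialgebraic of bounded complexity. Triangulate it by (G3), with $\partial\mathcal D$ as a subcomplex. Only finitely many simplicial pairs can occur. Hence $\partial\mathcal D=\partial\mathcal C$ for a simplicial $m$-chain $\mathcal C$ in $Y$ with bounded integer coefficients. By (G2), its volume counted with multiplicity is at most $CR^m$.

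The form $\omega$ is holomorphic of top degree on $\mathbb C^m$, so it is exact. Stokes' formula gives $\int_{\mathcal D}\omega=\int_{\mathcal C}\omega$. By (5) and (12), the coefficient of $\omega$ is at most $C_rB^m\delta^r$ on $Y$, for every $r$. Taking $r$ large in terms of $d,L,m_0$, we find
$$\Big|\int_{\mathcal D}\omega\Big|\le C_r(RB)^m\delta^r\le C\delta^L .$$
With (13), this proves (10). ∎

## Appendix C. Proof of the Proposition

Put $\lambda=\kappa^{-\eta/(d+2)}$, $\tau=\kappa\lambda^{-d-1}$ and $f(z)=z+\tau\sin(\lambda z)$. Then $|f^{(d+1)}|\le\kappa$ and $|\sigma-1|\le\kappa$. Taylor's formula gives
$$\mathbb E\chi(\lambda f-n)=\mathbb E\chi(\lambda z-n)+\lambda\tau\,\mathbb E[\chi'(\lambda z-n)\sin\lambda z]+O(\lambda^2\tau^2).$$
The first term is $O(e^{-\lambda^2/32})$ by the Fourier formula for $\chi$, and the last is $O(\kappa\tau)$. If $\varphi$ is the standard normal density, the middle term equals
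$$\tau\,\varphi(n/\lambda)\int\chi'(u)\sin(u+n)\,du+O(\tau/\lambda).$$
The integral has modulus $1/2$, because $\hat\chi(1)=1$ and $\hat\chi(-1)=0$. So for small $\kappa$, we have $|\mathbb E\chi(\lambda f-n)|\ge c\tau$ for all $|n|\le\lambda$.

Let $P$ have degree at most $d$. We may assume $W(f,P)\le1$, and then $\|P\|_2\le C_d$ by hypercontractivity. For small $\kappa$ we have $\|\lambda P\|_2\le\tau^{-2}$. Lemma 3 also gives $K_d(\tau^2)<\lambda$, since $\tau$ and $\lambda$ are fixed powers of $\kappa$. Hence $|\mathbb E\chi(\lambda P-n)|\le\tau^2$ for some $|n|\le\lambda$.

The function $s\mapsto\chi(\lambda s-n)$ is $C\lambda$-Lipschitz, so $W(f,P)\ge c\tau/\lambda=c\,\kappa^{1+\eta}$. ∎
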